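\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}

\theoremstyle{plain}\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\gain}{gain}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Distributed Quantization Networks at the High-Resolution Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-resolution theory prescribes how sensors should quantize when a fusion center wants a function of their observations, and it predicts what they gain by ``chatting'' on a channel that the fusion center cannot hear. These predictions concern particular scalar quantizers. We determine the least sum rate over all codes and all blocklengths, at every fixed rate of broadcast chatting, up to a term that vanishes with the mean squared error. The sources are memoryless, with a continuous positive joint density on a cube. The computation is smooth, satisfies a mild nondegeneracy condition, and is \emph{rigid}, meaning that it has no coordinatewise symmetry on a set of positive measure. Almost every polynomial perturbation of an analytic function qualifies; sums and maxima do not. Under these assumptions the gain from chatting survives long blocks, and scalar quantizers with block-coded messages come within 0.255 bit per sensor of the limit. We also find the asymptotic rate region for any number of sensors without chatting, and in single-letter form for two sensors with two-way chatting. Among analytic computations that depend on every argument, rigidity is necessary and sufficient for the formula without chatting to hold for every such source.
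\end{abstract}

\begin{IEEEkeywords}
distributed source coding, function computation, high-resolution quantization, rate--distortion theory, sensor networks
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

The designer of a sensor network must decide whether links between sensors are worth having. Two bodies of theory give different advice. The Slepian--Wolf theorem~\cite{SW} and its high-resolution counterpart~\cite{ZB} show that separate encoders with long blocks describe correlated sources as efficiently as a joint encoder. On the other hand, Sun and Goyal~\cite{SG} showed that a few bits exchanged between sensors, which they call \emph{chatting}, can greatly improve scalar quantizers when the fusion center wants a nonlinear function of the sources. Their analysis uses distributed functional scalar quantization (DFSQ)~\cite{MGV}, in which each sensor matches its resolution to the sensitivity of the computation.

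To reconcile the two, one needs the best performance of any code. This is a multiterminal rate--distortion problem with a coupled distortion measure, and such problems are open in general even without chatting. A particular difficulty is that the fusion center need not learn the sources. Algebraic codes can deliver a function while leaving its arguments ambiguous~\cite{KM,KP}. Chatting adds to the ambiguity, since the fusion center need not even learn which codebooks were used.

This paper solves the problem at high resolution for sources with a continuous positive density and for a generic class of smooth computations, which we call rigid. With $N$ sensors, broadcast chatting at a fixed rate $R_c$, and distortion $D\to0$, the least sum rate to the fusion center is
\begin{equation}
\label{eq:intro}
h(X)+\sum_{n=1}^N\E[\log\gamma_n(X_n)]+\frac N2\log\frac{N}{2\pi eD}
-\max_{0\le r\le R_c}\{\Gamma(r)+R_c-r\}+o(1).
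\end{equation}
Here $\gamma_n$ is the sensitivity profile of DFSQ, and $\Gamma(r)$ is the largest reduction in mean log-sensitivity that a conversation revealing $r$ bits per sample can produce. Chatting therefore has two uses that matter in the limit. Part of the rate sharpens the sensitivities, as in~\cite{SG}, and the remainder carries data and saves one bit per bit. The function $\Gamma$ does not involve $D$. It has a single-letter form for independent sources, and for two sensors we obtain the whole rate region in single-letter form. For three or more correlated sensors, $\Gamma$ remains a multi-letter quantity.

The main step of the converse shows that a fusion center that computes a rigid function accurately can also approximate the sources, whatever the code, provided the chatting rate is bounded. For analytic computations this hypothesis is sharp: every one that is not rigid has a source for which a structured code beats~\eqref{eq:intro} at $R_c=0$.

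Section~\ref{sec:prelim} reviews earlier work and fixes the model. Section~\ref{sec:perf} proves~\eqref{eq:intro} and identifies the computations to which it applies. Section~\ref{sec:alloc} treats rate regions and link costs, and Section~\ref{sec:example} gives an example.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Previous Work}

Misra, Goyal and Varshney~\cite{MGV} found the high-resolution performance of companding quantizers for computing, including their combination with Slepian--Wolf coding. Their rate is~\eqref{eq:intro} at $R_c=0$ with $12$ in place of $2\pi e$. Sun and Goyal~\cite{SG} introduced conditional sensitivity for networks of chatting sensors. Both works optimize over classes of scalar quantizers.

Among converses for long blocks, Zamir and Berger~\cite{ZB} settled the high-resolution problem in which the sources themselves are wanted. A recent preprint~\cite{LowD} studies finite-alphabet sources at low distortion. Linder, Zamir and Zeger~\cite{LZZ} treated one encoder with a distortion measure that depends on decoder side information, and their formula corresponds to the single-sensor constraints of Theorem~\ref{thm:region}. Martinian, Wornell and Zamir~\cite{MWZ} showed that such side information has lasting value at an encoder. For linear functions of Gaussian sources there are exact results in some cases~\cite{WTV}, and lattice gains and bounds in others~\cite{KP,Wagner}. We know of no earlier exact sum rate for a general class of nonlinear computations on correlated continuous sources.

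For lossless computing on finite alphabets, Han and Kobayashi~\cite{HK} characterized the functions of two sources for which Slepian--Wolf coding is optimal under every positive distribution; see also~\cite{KW}. Theorem~\ref{thm:rigid} is a continuous counterpart. Their condition forbids equal values at two points that differ in both coordinates, which fails for a smooth function with curved or slanted level sets, so a different argument is needed.

Kaspi and Berger~\cite{KB} and Sefidgaran and Tchamkerten~\cite{ST} gave inner bounds for two encoders with a one-way link, which are tight in special cases. The latter also showed that one bit of cooperation can save arbitrarily many bits in lossless computing with long blocks.

\subsection{Problem Model}

Sensor $n$ observes a block $\bX_n=(X_n(1),\dots,X_n(k))$. The samples $X(t)=(X_1(t),\dots,X_N(t))$ are independent copies of a vector $X$ with density $f$ on $[0,1]^N$, where $N\ge2$. The fusion center wants $g(X(t))$ for each $t$. We write $g_n$ for the $n$th partial derivative of $g$, and the subscript $-n$ denotes all sensors but $n$. Logarithms have base 2, and $H_B$ is the binary entropy function.

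A \emph{protocol} has finitely many rounds. In each round a prescribed sensor broadcasts to the other sensors a symbol from a finite alphabet, chosen from its own block and the earlier symbols. A randomized protocol may also use private randomness and shared randomness $U_0$. Its record $U$ consists of $U_0$ and the symbols. We write $T$ for the record of a deterministic protocol and $T_n$ for the symbols sent by Sensor $n$. We will often use the \emph{rectangle property}: given $U_0$, the probability of a string of symbols given $\bX$ is a product of $N$ factors, of which the $n$th depends on the sources only through $\bX_n$.

A \emph{code} consists of a deterministic protocol $T$, finite-valued messages $M_n=M_n(\bX_n,T)$, and estimates $\hat g(t)$ that depend only on $M=(M_1,\dots,M_N)$. Its functional mean squared error (fMSE) is $k^{-1}\sum_t\E[|g(X(t))-\hat g(t)|^2]$. Define
\[
R(D,R_c)=\inf\{H(M)/k:\ H(T)\le kR_c,\ \mathrm{fMSE}\le D\},
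\]
where the infimum is over all $k$ and all codes.

These entropies are lower bounds on the rates of fixed-length or prefix-free messages. Conversely, a code can be repeated many times and its outputs compressed. By the Slepian--Wolf theorem~\cite{SW,Cover}, the repeated messages can be recovered with vanishing error probability from separate descriptions at any rates satisfying $\sum_{n\in\cS}kR_n>H(M_\cS\mid M_{\cS^c})$ for all nonempty $\cS$. Since $g$ is bounded, the errors add vanishing distortion. Chatting over the links of a graph, as in~\cite{SG}, is a special case of a protocol, so our lower bounds apply to every graph.

\subsection{Rigid Computations}

\begin{defn}
A computation $g$ is \emph{rigid} if, for all Borel maps $\psi_1,\dots,\psi_N:[0,1]\to[0,1]$, the set
\[
\{x:\ \psi(x)\ne x,\ g(\psi(x))=g(x)\},\qquad \psi(x)=(\psi_1(x_1),\dots,\psi_N(x_N)),
\]
has Lebesgue measure zero.
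\end{defn}

A sum is not rigid, because one argument can be raised and another lowered. The same holds for products and Euclidean norms. Our results use the following conditions.
\begin{asparaenum}[{A}1.]
\item The density $f$ is continuous and positive on $[0,1]^N$.
\item The function $g$ is continuously differentiable on a neighborhood of $[0,1]^N$, and each $\log|g_n|$ is integrable on the cube. There is an integer $\kappa$ such that, for each $n$ and almost every $x_{-n}$, the function $g_n(\cdot,x_{-n})$ has fewer than $\kappa$ zeros in $[0,1]$.
\item The function $g$ is rigid.
\end{asparaenum}
We call $g$ \emph{analytic} if it is real-analytic on a neighborhood of the cube and depends on every argument. Such a $g$ satisfies A2. Integrability follows from the Weierstrass preparation theorem. The bound on zeros holds because the fibers of a compact semianalytic set under a coordinate projection have a bounded number of components~\cite{BM}.

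\subsection{Conditional Sensitivity}

The sensitivity profile of~\cite{MGV} is $\gamma_n(x)=(\E[g_n^2(X)\mid X_n=x])^{1/2}$. Put $L_n=\E[\log\gamma_n(X_n)]$. The next definition extends the conditional sensitivity of~\cite{SG} to blocks.

\begin{defn}
For a protocol $U$ on blocks of length $k$, let
\[
\gamma_n(t\mid U)=\big(\E[g_n^2(X(t))\mid\bX_n,U]\big)^{1/2},\qquad
L_n(U)=\frac1k\sum_{t}\E[\log\gamma_n(t\mid U)],
\]
and let $\gain(U)=\sum_n(L_n-L_n(U))$. The \emph{chatting gain} at rate $r$ is
\[
\Gamma(r)=\sup\{\gain(U):\ I(\bX;U)\le kr\},
\]
where the supremum is over all $k$ and all randomized protocols.
\end{defn}

By Jensen's inequality, further conditioning can only lower $L_n(U)$. In particular, $\E[\log|g_n(X)|]\le L_n(U)\le L_n$. The following lemma is proved by standard methods in Appendix~\ref{app:protocols}. Information quantities in its statement are normalized by the blocklength.

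\begin{lemma}
\label{lem:protocols}
Assume A1--A2.
\begin{asparaenum}[(a)]
\item For every protocol $U$ and $\epsilon>0$, there is a deterministic protocol $T$ with $H(T)\le I(\bX;U)+\epsilon$ and, for every $n$, $H(T\mid\bX_n)\le I(\bX_{-n};U\mid\bX_n)+\epsilon$ and $L_n(T)\le L_n(U)+\epsilon$.
\item The function $\Gamma$ is bounded, nondecreasing, concave and continuous on $[0,\infty)$, and $\Gamma(0)=0$.
\item If the sources are independent, every protocol can be replaced by one of blocklength 1 without changing $I(\bX;U)$ or increasing any $L_n(U)$. If $N=2$, this can be done for correlated sources without changing $I(\bX_1;U\mid\bX_2)$ or $I(\bX_2;U\mid\bX_1)$, and without increasing any $L_n(U)$.
\end{asparaenum}
\end{lemma}

\section{Performance and Design of Chatting Networks}
\label{sec:perf}

The benchmark without chatting is
\[
R_0(D)=h(X)+\sum_{n=1}^NL_n+\frac N2\log\frac{N}{2\pi eD}.
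\]

\begin{thm}
\label{thm:main}
Assume A1--A3. For every fixed $R_c\ge0$, as $D\to0$,
\begin{equation}
\label{eq:main}
R(D,R_c)=R_0(D)-\max_{0\le r\le R_c}\{\Gamma(r)+R_c-r\}+o(1).
\end{equation}
Among codes for which $T$ is a function of $M$, the least rate is $R_0(D)-\Gamma(R_c)+o(1)$. If the sources are independent, the supremum defining $\Gamma$ may be restricted to $k=1$.
\end{thm}

The second statement concerns networks in which the fusion center can retrace the conversation. Conditions C1--C4 of~\cite{SG} for codebook identifiability produce such networks.

For the proof, divide $[0,1]$ into $m$ equal intervals. Let $Z_n(t)$ be the interval containing $X_n(t)$, so that $Z(t)$ is a cell of side $1/m$, and put $W=(M,T,\bZ)$. We first show that $M$ nearly determines $\bZ$, and then we bound the entropy left in the sources given $W$. For a protocol $U$ and positive numbers $D_1,\dots,D_N$, write
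\begin{equation}
\label{eq:rho}
\rho_n(U)=L_n(U)-\half\log(2\pi eD_n).
\end{equation}

\subsection{Reconstruction of the Sources}

\begin{lemma}
\label{lem:recon}
Assume A1--A3, and fix $m$ and $c$. There is a function $\delta(D)$, tending to $0$ with $D$, such that every code with $H(T)\le kc$ and fMSE at most $D$ has $H(\bZ\mid M)\le k\delta(D)$.
\end{lemma}

The lemma places no restriction on $k$ or on the rate of $M$. Its proof uses repeated conditional copying, an entropy form of the Cauchy--Schwarz inequality familiar from~\cite{ZY,Szegedy}.

\begin{IEEEproof}
Let $\bX'$ be a conditionally independent copy of $\bX$ given $M$, and let $\tau$ be an independent time, uniform on $\{1,\dots,k\}$. Both blocks have the same estimates, so
\begin{equation}
\label{eq:close}
\E[|g(X(\tau))-g(X'(\tau))|^2]\le4D.
\end{equation}
Put $\bY_n=(\bX_n,\bX_n')$, and let $\pi$ be the law of $(\bY_1,\dots,\bY_N)$.

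\emph{Step 1: $\pi$ is close to a product.}
Compare the law of $(M,\bX,\bX')$ with the product over $n$ of the laws $P_{M_n}P_{\bX_n|M_n}P_{\bX_n'|M_n}$. With $J=\sum_nH(M_n)-H(M)\ge0$, the divergence is
\[
J+2\Big[\sum_nh(\bX_n\mid M_n)-h(\bX\mid M)\Big]
=-J+2\Big[\sum_nh(\bX_n)-h(\bX)+\sum_nH(M_n\mid\bX_n)\Big].
\]
Now $h(\bX_n)\le0$ and $H(M_n\mid\bX_n)\le H(T)$. Discarding $M$, we obtain measures $\nu_n$ with
\[
\KL(\pi\,\|\,\nu_1\otimes\dots\otimes\nu_N)\le kc',\qquad c'=2Nc-2h(X).
\]

\emph{Step 2: doubling.}
For $n=1,\dots,N$ in turn, replace $\bY_n$ by two copies $\bY_n^0,\bY_n^1$ that are conditionally independent given all the other current variables. Replace $\nu_n$ by $\nu_n\otimes\nu_n$ in the reference measure. By the chain rule, each step at most doubles the divergence. At the end, every vertex $(\bY_1^{a_1},\dots,\bY_N^{a_N})$ with $a\in\{0,1\}^N$ has law $\pi$.

Mutual information is at most the divergence from any product measure. Hence the opposite vertices $\bY^0=(\bX^0,\bX'^0)$ and $\bY^1=(\bX^1,\bX'^1)$ satisfy $I(\bY^0;\bY^1)\le2^Nkc'$. The samples of $\bX^1$ are independent and identically distributed, so
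\begin{equation}
\label{eq:info}
I(X^1(\tau);Y^0(\tau))\le\frac1k\sum_tI(X^1(t);\bY^0)\le2^Nc'.
\end{equation}

\emph{Step 3: a limiting symmetry.}
We claim that $\E[|X(\tau)-X'(\tau)|^2]\to0$ as $D\to0$, uniformly over the codes considered. Otherwise, take a sequence of codes with $D\to0$ along which this quantity stays above a positive constant. Along a subsequence, $(Y^0(\tau),Y^1(\tau))$ converges in law on $[0,1]^{4N}$ to some $((A,A'),(V,V'))$. Each of $A,A',V,V'$ has density $f$, and $\Prb(V\ne V')>0$. Applying~\eqref{eq:close} at $N+1$ of the vertices gives, almost surely,
\begin{equation}
\label{eq:limit}
g(V')=g(V),\qquad g(V_n',A_{-n}')=g(V_n,A_{-n})\quad(n=1,\dots,N).
\end{equation}
By~\eqref{eq:info} and lower semicontinuity, $I(V;A,A')<\infty$. Thus the conditional law of $V$ given $(A,A')$ is almost surely absolutely continuous.

Fix a typical value $(a,a')$ at which $V\ne V'$ has positive conditional probability. By A2, $g(\cdot,a_{-n}')$ is strictly monotone on each of at most $\kappa$ intervals. The second equation in~\eqref{eq:limit} therefore makes $V_n'$ one of at most $\kappa$ Borel functions of $V_n$. For some choice $\psi_1,\dots,\psi_N$ of these functions, the event $V'=\psi(V)\ne V$ has positive conditional probability. On this event $g(\psi(V))=g(V)$. Since $V$ is conditionally absolutely continuous, this contradicts A3 and proves the claim.

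The vector $X(\tau)$ has the fixed density $f$, so the claim implies that $q=\Prb(Z(\tau)\ne Z'(\tau))\to0$. Fano's inequality gives
$H(\bZ\mid M)=H(\bZ\mid M,\bZ')\le k[H_B(q)+qN\log m]$.
\end{IEEEproof}

\subsection{Entropy of Quantization Cells}

A code may have disconnected cells of any shape, so we cannot linearize $g$ around a codeword. The next lemma shows that the usual sensitivity calculation is nevertheless a valid bound once $\bZ$ is known. It also extracts from $T$ a protocol that accounts for all of the change in sensitivity.

\begin{lemma}
\label{lem:cell}
Assume A1--A2. There are numbers $\epsilon_m\to0$, depending only on $f$ and $g$, with the following property for all large $m$. For every code with fMSE at most $D$, there are a randomized protocol $U$ of the same blocklength and positive numbers $D_n$ with $\sum_nD_n\le D$ such that
\begin{align}
h(\bX_n\mid W)&\le-k\,(\rho_n(U)-\epsilon_m)\quad\text{for every }n,\label{eq:cell1}\\
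I(\bX;U)&\le H(T),\qquad I(\bX;U)+H(T\mid\bZ)\le(1+\epsilon_m)H(T).\label{eq:cell2}
\end{align}
Moreover, $I(\bX_n;U\mid\bX_{-n})\le H(T_n)$ for every $n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cell}.
\end{IEEEproof}

\subsection{Quantizer Design}

The matching design makes the point density proportional to the conditional sensitivity, as in~\cite{SG}, and uses a lattice in place of the integers.

\begin{lemma}
\label{lem:design}
Assume A1--A2. Let $T$ be a deterministic protocol and let $\epsilon>0$. After $T$ is repeated on a longer block, the following holds for all small $D$ and all positive $D_n$ with $\sum_nD_n\le D$. There is a code that uses $T$, has fMSE at most $D$, includes $T$ in every message, and satisfies
\begin{equation}
\label{eq:design}
\Big|\frac{H(M_\cS)-H(T\mid\bX_\cS)}k-h(X_\cS)-\sum_{n\in\cS}\rho_n(T)\Big|\le\epsilon
\quad\text{for all nonempty }\cS.
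\end{equation}
\end{lemma}

\begin{IEEEproof}
There are lattices in $\mathbb R^k$ whose Voronoi cells have unit volume and second moment per dimension $G\to1/(2\pi e)$ as $k\to\infty$~\cite{ZF}. Repeat $T$ until $G$ is as close to this limit as needed. Let $\lambda_n(t)$ be $\gamma_n(t\mid T)$ rounded up to a positive multiple of a small number $\zeta$. Sensor $n$ finds the lattice point $P_n$ nearest to $(\lambda_n(t)X_n(t)/\Delta_n)_{t}$ and sends $M_n=(T,\lambda_n,P_n)$. The decoder rescales $P_n$ to obtain $\widehat\bX_n$ and outputs $g(\widehat X(t))$. Write $\widehat X_n(t)-X_n(t)=\Delta_ne_n(t)/\lambda_n(t)$, so that $e_n$ lies in the Voronoi cell.

We use two standard facts as $\Delta=\max_n\Delta_n\to0$. First, condition on the finite-valued variable $K=(T,\lambda_\cS)$. The density of $\bX_\cS$ is bounded, and its averages over the shrinking cells converge to it in $L^1$. Therefore
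\begin{equation}
\label{eq:renyi}
H(M_\cS)=H(K)+h(\bX_\cS\mid K)+\sum_{n\in\cS}\sum_t\E\Big[\log\frac{\lambda_n(t)}{\Delta_n}\Big]+o(1),
\end{equation}
and $H(K)+h(\bX_\cS\mid K)=kh(X_\cS)+H(T\mid\bX_\cS)$. Second, given $T$ and the weights, the errors are periodic functions of the rescaled sources. By the Riemann--Lebesgue lemma, $e_1,\dots,e_N$ become independent of one another and of the sources, and uniform on the Voronoi cell.

The decoder's error is $\sum_ng_n(X(t))\Delta_ne_n(t)/\lambda_n(t)+o(\Delta)$. The cross terms in its mean square are $o(\Delta^2)$, and $\E[g_n^2(X(t))/\lambda_n^2(t)]\le1$. So the fMSE is at most $G\sum_n\Delta_n^2+o(\Delta^2)$. Take $\Delta_n^2=(1-\zeta)D_n/G$. As $\zeta\to0$, the time average of $\E[\log\lambda_n(t)]$ tends to $L_n(T)$, and~\eqref{eq:renyi} gives~\eqref{eq:design}.
\end{IEEEproof}

\subsection{The Optimal Sum Rate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
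\emph{Converse.} Since $W$ is a discrete function of $\bX$,
\begin{align}
H(M)&=H(W)-H(\bZ\mid M)-H(T\mid M,\bZ)\notag\\
&\ge kh(X)-\sum_nh(\bX_n\mid W)-H(\bZ\mid M)-H(T\mid M,\bZ).\label{eq:chain}
\end{align}
Take $U$ from Lemma~\ref{lem:cell} and put $r=I(\bX;U)/k\le R_c$. The inequality of arithmetic and geometric means gives
\[
h(X)+\sum_n\rho_n(U)\ge R_0(D)-\gain(U)\ge R_0(D)-\Gamma(r).
\]
Also $H(T\mid M,\bZ)\le H(T\mid\bZ)\le k[(1+\epsilon_m)R_c-r]$. With Lemma~\ref{lem:recon},
\[
H(M)/k\ge R_0(D)-[\Gamma(r)+R_c-r]-(N+R_c)\epsilon_m-\delta(D).
\]
Let $D\to0$ and then $m\to\infty$. The resulting bound is uniform over bounded $R_c$. If $T$ is a function of $M$, the last term of~\eqref{eq:chain} vanishes, and $\Gamma(r)\le\Gamma(R_c)$ gives the second converse.

\emph{Achievability.} Fix $r\le R_c$ and $\epsilon>0$. By Lemma~\ref{lem:protocols}(a,b), some deterministic protocol has $H(T)\le kr$ and $\gain(T)\ge\Gamma(r)-\epsilon$. For $r=0$ this is the empty protocol. Lemma~\ref{lem:design} with $D_n=D/N$ gives rate at most $R_0(D)-\Gamma(r)+2\epsilon$, and $T$ is a function of $M$. Taking $r=R_c$ proves the second statement of the theorem.

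The remaining rate $R_c-r$ is used for \emph{relaying}. Put $b=\frac12\log(1/D)$. On a fraction $p$ of the samples, Sensors $2,\dots,N$ broadcast their observations quantized with step $\sqrt D$, using $b+O(1)$ bits each. Sensor 1 evaluates $g$ and sends the result with $b+O(1)$ bits. The squared error on these samples is at most $c_0D$ for a constant $c_0$. We can take $p(N-1)b=R_c-r-o(1)$, so $p\to0$. On the other samples, run the preceding code at distortion $(1-c_0p)D$. The overall fMSE is at most $D$. Since $R_0(D)=Nb+O(1)$, the rate falls by $p(N-1)b+o(1)=R_c-r+o(1)$. This proves~\eqref{eq:main}.

The last statement is Lemma~\ref{lem:protocols}(c).
\end{IEEEproof}

The lattice enters this proof only through $G$. Choosing $\mathbb Z^k$, for which $G=1/12$, gives the following.

\begin{cor}
\label{cor:scalar}
Assume A1--A3 and fix $R_c$. Scalar quantizers, combined with block-coded chatting, relaying and Slepian--Wolf coding, attain sum rate $R(D,R_c)+\frac N2\log(\pi e/6)+o(1)$. The loss is less than $0.255$ bit per sensor.
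\end{cor}

\subsection{Conditions on the Computation}

Rigidity holds for almost every computation, and for analytic computations it cannot be weakened.

\begin{thm}
\label{thm:rigid}
\begin{asparaenum}[(a)]
\item Let $g$ be continuously differentiable near $[0,1]^N$. For Lebesgue-almost every polynomial $q$ of degree at most 9 in each variable, $g+q$ is rigid.
\item Let $g$ be analytic. Then $R(D,0)=R_0(D)+o(1)$ for every density satisfying A1 if and only if $g$ is rigid. If $g$ is not rigid, then for every $\epsilon>0$ some such density has
\[
\limsup_{D\to0}\,[R(D,0)-R_0(D)]\le-1+\epsilon.
\]
\end{asparaenum}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}

Thus an analytic computation admits a gain of the K\"orner--Marton type over $R_0(D)$, for some source, exactly when it has a coordinatewise symmetry.

\section{Rate Allocation in Chatting Networks}
\label{sec:alloc}

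We now consider individual links. Rates $R_1,\dots,R_N$ are \emph{achievable} at distortion $D$ if some code with fMSE at most $D$ has $H(M_n)\le kR_n$ for all $n$. Two families of regions \emph{agree asymptotically} if, for every $\epsilon>0$ and all small $D$, adding $\epsilon$ to every coordinate of a point in either region gives a point in the other.

\subsection{Networks Without Chatting}

\begin{thm}
\label{thm:region}
Assume A1--A3. Without chatting, the achievable region agrees asymptotically with the set of $(R_1,\dots,R_N)$ for which there are positive $D_n$ with $\sum_nD_n\le D$ and
\[
\sum_{n\in\cS}R_n\ge h(X_\cS\mid X_{\cS^c})+\sum_{n\in\cS}\big[L_n-\half\log(2\pi eD_n)\big]
\quad\text{for all nonempty }\cS.
\]
\end{thm}
\begin{IEEEproof}
For any code, with or without chatting, $M_{\cS^c}$ is a function of $(\bX_{\cS^c},T)$. Hence
\begin{align}
H(M_\cS)&\ge H(M\mid\bX_{\cS^c},T)\ge H(W\mid\bX_{\cS^c})-H(T\mid\bX_{\cS^c})-H(\bZ\mid M)\notag\\
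&\ge kh(X_\cS\mid X_{\cS^c})-\sum_{n\in\cS}h(\bX_n\mid W)-H(T\mid\bX_{\cS^c})-H(\bZ\mid M).\label{eq:cut}
\end{align}
Without chatting, the protocol of Lemma~\ref{lem:cell} has $I(\bX;U)=0$, so $L_n(U)=L_n$. Lemmas~\ref{lem:recon} and~\ref{lem:cell} then give the outer bound. For the inner bound, apply the Slepian--Wolf theorem to the messages of Lemma~\ref{lem:design}, using $H(M_\cS\mid M_{\cS^c})=H(M)-H(M_{\cS^c})$. A slightly smaller design distortion absorbs the decoding errors.
\end{IEEEproof}

\subsection{Two Sensors}

For two sensors we can also account for each direction of the chatting channel. We extend achievability to $(R_1,R_2,C_1,C_2)$ by requiring $H(T_n)\le kC_n$.

\begin{thm}
\label{thm:two}
Assume A1--A3 with $N=2$, and fix $c<\infty$. At points with $C_1,C_2\le c$, the achievable region agrees asymptotically with the set of $(R_1,R_2,C_1,C_2)$ satisfying
\begin{align*}
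C_1&\ge r_1:=I(X_1;U\mid X_2),\qquad C_2\ge r_2:=I(X_2;U\mid X_1),\\
R_1+C_1&\ge h(X_1\mid X_2)+\rho_1(U),\\
R_2+C_2&\ge h(X_2\mid X_1)+\rho_2(U),\\
R_1+R_2+C_1+C_2&\ge h(X_1,X_2)+\rho_1(U)+\rho_2(U)+r_1+r_2
\end{align*}
for some randomized protocol $U$ of blocklength 1 and some positive $D_1,D_2$ with $D_1+D_2\le D$.
\end{thm}
\begin{IEEEproof}
For the outer bound, take $U$ from Lemma~\ref{lem:cell}, and define $r_1,r_2$ per sample. That lemma gives $r_n\le C_n$. The two individual bounds follow from~\eqref{eq:cut}, since $H(T\mid\bX_2)\le H(T_1)$ and symmetrically. Each round contributes to only one of $r_1$ and $r_2$, and it contributes at least as much to $I(\bX;U)/k$. So $r_1+r_2\le I(\bX;U)/k$, and the sum bound follows from~\eqref{eq:chain} and~\eqref{eq:cell2}. Lemma~\ref{lem:protocols}(c) reduces $U$ to blocklength 1.

For the inner bound, the vector $(r_1,r_2,L_1(U),L_2(U))$ ranges over a bounded set. Up to an error $\epsilon$, it therefore suffices to treat finitely many protocols. For one of them, take $T$ from Lemma~\ref{lem:protocols}(a), and put $r_1'=H(T\mid\bX_2)/k$ and $r_2'=H(T\mid\bX_1)/k$. Then $r_n'\le r_n+\epsilon$. Over many repetitions, Slepian--Wolf coding in each round conveys $T$ with link rates $r_n'+\epsilon$. By Lemma~\ref{lem:design} and Slepian--Wolf coding of the messages, we can achieve, up to $O(\epsilon)$, any rates with
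\[
R_1^0\ge h(X_1\mid X_2)+\rho_1(U)-r_1',\quad
R_2^0\ge h(X_2\mid X_1)+\rho_2(U)-r_2',\quad
R_1^0+R_2^0\ge h(X)+\rho_1(U)+\rho_2(U).
\]
These conditions hold, up to $O(\epsilon)$, for $R_n^0=R_n+C_n+\epsilon-r_n'$.

Now let Sensor $n$ relay a fraction $p_n$ of its samples to the other sensor, with $p_nb=C_n+\epsilon-r_n'-o(1)$ and disjoint sets of samples for the two directions. Since $R_1^0\ge b-O(1)$, the first rate becomes
\[
(1-p_1-p_2)R_1^0+p_2(b+O(1))\le R_1^0-p_1b+o(1)=R_1+o(1).
\]
The second rate is symmetric, and the link rates are at most $C_n+2\epsilon$.
\end{IEEEproof}

\subsection{Cost Allocation}

Let $r^*$ be the largest maximizer of $\Gamma(r)-r$. By concavity, the saving in~\eqref{eq:main} is $\Gamma(R_c)$ for $R_c\le r^*$. For $R_c>r^*$ it is $\Gamma(r^*)+R_c-r^*$, which exceeds $\Gamma(R_c)$. So a conversation that the fusion center can retrace is asymptotically optimal exactly up to the rate $r^*$.

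Following~\cite{SG}, suppose next that a bit to the fusion center costs $1$ and a chatting bit costs $\alpha>0$. The least total cost is $C(D)=\inf_{R_c}\{R(D,R_c)+\alpha R_c\}$.

\begin{cor}
\label{cor:cost}
Assume A1--A3. As $D\to0$,
\[
C(D)=\begin{cases}
R_0(D)-\max_{r\ge0}\{\Gamma(r)-\alpha r\}+o(1),&\alpha>1;\\[2pt]
\frac12(1+(N-1)\alpha)\log(1/D)+O(1),&\alpha<1.
\end{cases}
\]
\end{cor}
\begin{IEEEproof}
For fixed $m$, we have $H(M)+H(T)+kN\log m\ge H(W)$. With~\eqref{eq:cell1} and $L_n(U)\ge\E[\log|g_n(X)|]$, this gives
\begin{equation}
\label{eq:crude}
R(D,R_c)+R_c\ge R_0(D)-O(1)\quad\text{uniformly in }R_c.
\end{equation}
If $\alpha>1$, only bounded $R_c$ can therefore compete, and there the converse of Theorem~\ref{thm:main} is uniform. For each $r$ the best choice in~\eqref{eq:main} is $R_c=r$.

If $\alpha<1$, relaying every sample attains the stated cost. By A2 we have $h(g(X))>-\infty$, so the Shannon lower bound gives $R(D,R_c)\ge\frac12\log(1/D)-O(1)$. Adding $1-\alpha$ times this inequality to $\alpha$ times~\eqref{eq:crude} gives the converse.
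\end{IEEEproof}

\section{A Gain-Control Computation}
\label{sec:example}

Let $X_1$ and $X_2$ be independent and uniform, and let
\[
g(x_1,x_2)=x_1e^{\beta x_2}+x_2,\qquad\beta>0.
\]
The second source sets the amplification of the first. This function is analytic. To check that it is rigid, it suffices by Lemma~\ref{lem:box} in Appendix~\ref{app:rigid} to consider analytic maps with $g\circ\psi=g$ on a box. Differentiating in $x_1$ gives $\psi_1'(x_1)=e^{\beta(x_2-\psi_2(x_2))}$, so both sides are constant. Thus $\psi_2(x_2)=x_2+a$ and $\psi_1(x_1)=e^{-\beta a}x_1+d$. Substitution leaves $de^{\beta(x_2+a)}+a=0$ on an interval, which forces $a=d=0$.

Suppose Sensor 2 announces whether $X_2>1/2$. The two resulting values of Sensor 1's squared sensitivity are equally likely and have ratio $e^\beta$. The gain is half the logarithm of the ratio of their arithmetic and geometric means. By concavity of $\Gamma$,
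\[
\Gamma(r)\ge\frac r2\log\cosh(\beta/2)\qquad(0\le r\le1).
\]
For $\beta=10$, one bit of chatting saves more than $3.1$ bits at small $D$. By Theorem~\ref{thm:main}, this saving is measured against the best code of any blocklength without chatting. At any fixed positive chatting rate, the limiting saving grows without bound as $\beta\to\infty$. For a fixed computation, however, it tends to zero with the chatting rate, by Lemma~\ref{lem:protocols}(b).

\section{Conclusions}

For rigid computations satisfying A2 and sources with a continuous positive density, the sensitivity calculus of DFSQ gives the Shannon limit at high resolution, once the space-filling loss of scalar quantization is removed. Chatting keeps its value with long blocks, and the design of the conversation reduces to a problem that does not involve the target distortion.

Several questions remain. Our results do not cover sums, or the maximum studied in~\cite{SG}, whose don't-care intervals violate A2. For more than two sensors, our constructions use a broadcast chatting channel, and $\Gamma$ is multi-letter unless the sources are independent. The single-letter formulas place no bound on the number of rounds. Finally, the compactness argument in Lemma~\ref{lem:recon} gives no rate of convergence.

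\appendices

\section{Properties of Chatting Protocols}
\label{app:protocols}

We prove Lemma~\ref{lem:protocols}.

\emph{(a)} Each quantity in the statement is an average over the value of $U_0$. The mean of a bounded random vector is a convex combination of finitely many of its values, so we may take $U_0$ finite-valued. Run the protocol on $\ell$ independent blocks.

The strong functional representation lemma~\cite{LE} states that, for random variables $(A,V)$ on Polish spaces with $V$ finite-valued, there is $Q$ independent of $A$ such that $V$ is a function of $(A,Q)$ and
\[
H(V\mid Q)\le I(A;V)+\log(I(A;V)+1)+4.
\]
Apply it in every round and for every value of the past, with $A$ the speaker's data and $V$ its $\ell$ symbols. Use independent auxiliary variables, and collect them with the shared randomness into $Q$. The joint law of the sources and the record $U^\ell$ is unchanged, and the protocol is deterministic given $Q$. The chain rule gives $H(U^\ell\mid Q)\le\ell I(\bX;U)+O(\log\ell)$. Since $Q$ is independent of the sources,
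\[
H(U^\ell\mid\bX_n^\ell,Q)\le H(U^\ell\mid Q)-I(\bX_n^\ell;U^\ell)\le\ell I(\bX_{-n};U\mid\bX_n)+O(\log\ell).
\]
Conditioning on $Q$ does not increase any $L_n$. Take $\ell$ large, and express the averages over $Q$ as a finite convex combination as before. Concatenating the corresponding deterministic protocols in nearly those proportions gives $T$.

\emph{(b)} Boundedness and monotonicity are immediate, and $\Gamma(0)=0$ because a record independent of $\bX$ changes no sensitivity. Two protocols can be repeated to a common blocklength and mixed by shared randomness, so $\Gamma$ is concave. It remains to prove continuity at zero.

The samples $X_{-n}(t)$ are independent given $\bX_n$, so $\sum_tI(X_{-n}(t);U\mid\bX_n)\le I(\bX;U)\le kr$. By Pinsker's inequality, the time average of $\E|\gamma_n^2(t\mid U)-\gamma_n^2(X_n(t))|$ is $O(\sqrt r)$. For $\zeta>0$, convexity gives $\E[\log(1+\zeta/\gamma_n^2(t\mid U))]\le\E[\log(1+\zeta/g_n^2(X))]$. Therefore
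\[
2(L_n-L_n(U))\le O(\sqrt r/\zeta)+\E[\log(1+\zeta/g_n^2(X))].
\]
Let $r\to0$ and then $\zeta\to0$.

\emph{(c)} We use the embedding familiar from interactive source coding~\cite{Kaspi,MI,BR}. The sensors choose a shared uniform time $\tau$, treat their real sample as $X(\tau)$, generate the other samples, and run $U$.

For independent sources, the earlier samples $X(<\tau)$ are shared and the later samples are drawn privately. The new record is $U'=(\tau,X(<\tau),U)$. The chain rule gives $I(X(\tau);U')=I(\bX;U)/k$.

For $N=2$, the samples $X_1(<\tau)$ and $X_2(>\tau)$ are shared. Sensor 1 privately draws $X_1(>\tau)$ given $X_2(>\tau)$, and Sensor 2 privately draws $X_2(<\tau)$ given $X_1(<\tau)$. The new record is $U'=(\tau,X_1(<\tau),X_2(>\tau),U)$. By the rectangle property, $X_2(<t)$ is independent of $X_1(t)$ given $(X_1(<t),X_2(\ge t))$, with or without $U$. Hence
\[
I(X_1(\tau);U'\mid X_2(\tau))=\frac1k\sum_tI(X_1(t);U\mid\bX_2,X_1(<t))=\frac1kI(\bX_1;U\mid\bX_2),
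\]
and the other direction is symmetric.

In both cases the rectangle property makes Sensor $n$'s privately drawn samples independent of $X_{-n}(\tau)$ given $(X_n(\tau),U')$. So its sensitivity given $(X_n(\tau),U')$ equals its sensitivity given $(\bX_n,U')$. This is finer conditioning than $(\bX_n,U,\tau)$, and so $L_n(U')\le L_n(U)$.

\section{Entropy of Quantization Cells}
\label{app:cell}

We prove Lemma~\ref{lem:cell}. Let $\bar f$ be the density that equals the average of $f$ on each cell. Choose positive numbers $\eta,\omega$, tending to zero as $m\to\infty$, such that $|f/\bar f-1|\le\eta$ and each $g_n^2$ oscillates by at most $\omega$ on each closed cell. Let $w_n(z)$ be the minimum of $g_n^2$ on the closed cell $z$. Take $m$ so large that $\eta,\omega<1/2$.

\emph{Step 1: making the density flat.}
Let $\xi(1),\dots,\xi(k)$ be uniform on $[0,1]$, independent of one another and of $\bX$. Call time $t$ \emph{plain}, and set $B(t)=1$, if
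\[
\xi(t)\le(1-\eta)\,\bar f(X(t))/f(X(t)).
\]
Otherwise set $B(t)=0$. The threshold lies in $[1-2\eta,1]$. A time is plain with probability $1-\eta$, independently of $Z(t)$, and a plain sample is uniform on its cell. Let $U_0$ consist of $B$ and the samples $X(t)$ at the times that are not plain.

Given $(\bZ,U_0)$, the blocks $\bX_n$ are independent, with their plain entries uniform on their intervals. By the rectangle property, the following two statements hold for the plain entries.
\begin{asparaenum}[(i)]
\item Given $(\bZ,U_0,T)$, the block $\bX_n$ is uniform on a set determined by $(\bZ_n,U_0,T)$.
\item Given $(W,U_0)$, the blocks are independent, and $\bX_n$ is uniform on a set determined by $(\bZ_n,U_0,T,M_n)$.
\end{asparaenum}

Put $\sigma_n^2(t)=\var(X_n(t)\mid W,U_0)$. For independent arguments, the variance of $g$ is at least $\sum_n\var(\E[g\mid X_n])$, since these centered conditional expectations are orthogonal projections of $g-\E[g]$ onto mutually orthogonal spaces. Within a cell where $w_n>0$, the function $\E[g\mid X_n=x]$ is monotone with slope at least $\sqrt{w_n}$ in magnitude. So (ii) gives
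\begin{equation}
\label{eq:dn}
\sum_nd_n\le D,\qquad d_n:=\frac1k\sum_t\E[w_n(Z(t))\sigma_n^2(t)].
\end{equation}
Let $v_n(t)=\E[w_n(Z(t))\mid\bZ_n,U_0,T]$. By (ii), $\sigma_n^2(t)$ is a function of $(\bZ_n,U_0,T,M_n)$. By (i), $M_n$ is independent of $\bZ$ given $(\bZ_n,U_0,T)$. Hence
\begin{equation}
\label{eq:vn}
d_n=\frac1k\sum_t\E[v_n(t)\sigma_n^2(t)].
\end{equation}

\emph{Step 2: the protocol.}
Let the sensors observe a fresh source block $\bX^*$, and let them share an independent variable distributed as $U_0$. Each sensor builds a surrogate block. At times that are not plain, it copies the entry of $U_0$. At plain times, it privately draws a uniform point from the interval containing its real observation. Because $B$ is independent of $\bZ$, the surrogate and the shared variable have the joint law of $(\bX,U_0)$, and we identify them. The sensors run the code's protocol on the surrogate, and the record is $U=(U_0,T)$. The quantities $L_n(U)$ and $I(\bX;U)$ in the lemma refer to this protocol and its source $\bX^*$.

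Given $U_0$, the surrogate depends on $\bX^*$ only through $\bZ$, so
\begin{equation}
\label{eq:IU}
I(\bX^*;U)=H(T\mid U_0)-H(T\mid U_0,\bZ)\le H(T)-H(T\mid U_0,\bZ).
\end{equation}
The record is determined by $T_n$, $U_0$, and the data and private randomness of the other sensors. This gives $I(\bX_n^*;U\mid\bX_{-n}^*)\le H(T_n)$.

The set $J=\{t:\xi(t)>1-2\eta\}$ is independent of $\bX$ and contains every time that is not plain, and $U_0$ is a function of $(\xi,X(J))$. The samples are independent given $\bZ$, so
\[
I(T;U_0\mid\bZ)\le I(T;X(J)\mid\bZ,\xi)\le\sum_t\Prb(t\in J)\,I(T;X(t)\mid\bZ,X(<t))\le2\eta H(T).
\]
Together with~\eqref{eq:IU}, this proves~\eqref{eq:cell2} for any $\epsilon_m\ge2\eta$.

Let $F_t$ be the event that $t$ is plain and $\min_nw_n(Z(t))\ge\sqrt\omega$. Put $p=\Prb(F_t^c)$. Then $p>0$, and $p\to0$ as $m\to\infty$ because the $g_n$ are almost everywhere nonzero. Let $c_1=1+\max_{n,x}g_n^2(x)$. At a plain time, $g_n^2(X^*(t))\le w_n(Z(t))+\omega$. Also $\bZ_n$ is a function of $(\bX_n^*,U_0)$. Jensen's inequality at plain times, and the bound $c_1$ outside $F_t$, give
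\begin{equation}
\label{eq:LU}
L_n(U)\le\frac1{2k}\sum_t\E[1_{F_t}\log(v_n(t)+\omega)]+\frac p2\log c_1.
\end{equation}

\emph{Step 3: the entropy bound.}
If the source density were $\bar f$, the blocks would be independent given $W$. The chain rule for divergence therefore gives $I(\bX_n;\bX_{-n}\mid W)\le k\KL(f\,\|\,\bar f)\le k\log(1+\eta)$. Thus
\begin{equation}
\label{eq:hstart}
h(\bX_n\mid W)\le h(\bX_n\mid W,\bX_{-n},B)+k[\log(1+\eta)+H_B(\eta)].
\end{equation}
Let $\mathcal C_t$ denote $(W,\bX_{-n},B)$ if $t$ is not plain, and $(W,\bX_{-n},U_0)$ if $t$ is plain. Let $h_t$ be the differential entropy of the conditional law of $X_n(t)$ given $\mathcal C_t$. Applying the chain rule with the plain times last bounds the conditional entropy on the right of~\eqref{eq:hstart} by $\sum_t\E[h_t]$. The event $F_t$ is determined by $\mathcal C_t$, and we treat it and its complement separately.

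On $F_t$, statement (ii) gives $h_t\le\frac12\log(2\pi e\sigma_n^2(t))$. Since $w_n\ge\sqrt\omega$ there, \eqref{eq:dn} and~\eqref{eq:vn} give
\[
\frac1k\sum_t\E[1_{F_t}\sigma_n^2(t)(v_n(t)+\omega)]\le(1+\sqrt\omega)d_n.
\]
By Jensen's inequality and~\eqref{eq:LU},
\begin{equation}
\label{eq:fine}
\frac1k\sum_t\E[1_{F_t}h_t]\le\frac{1-p}2\log\frac{2\pi e(1+\sqrt\omega)d_n}{1-p}-L_n(U)+\frac p2\log c_1.
\end{equation}

Outside $F_t$ we use a cruder bound. Given $\mathcal C_t$, both $X_{-n}(t)$ and $\hat g(t)$ are known, and $g$ has at most $\kappa$ monotone pieces as a function of $X_n(t)$. A change of variables on each piece gives
\[
h_t\le\half\log\big(2\pi e\,\E[|g(X(t))-\hat g(t)|^2\mid\mathcal C_t]\big)+\log\kappa-\E[\log|g_n(X(t))|\mid\mathcal C_t].
\]
By Jensen's inequality again,
\begin{equation}
\label{eq:rough}
\frac1k\sum_t\E[1_{F_t^c}h_t]\le\frac p2\log\frac{2\pi e\kappa^2D}p+\E\big[1_{F_1^c}\,\big|\log|g_n(X(1))|\big|\big].
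\end{equation}

Set $D_n=(d_n+pD)/(1+Np)$. Then $\sum_nD_n\le D$, $d_n\le(1+Np)D_n$, and $D\le(1+Np)D_n/p$. Adding~\eqref{eq:fine} and~\eqref{eq:rough} and using~\eqref{eq:hstart}, we find that $h(\bX_n\mid W)/k+\rho_n(U)$ is at most
\begin{align*}
&\log(1+\eta)+H_B(\eta)+\half\log(1+Np)+\frac{1-p}2\log\frac{1+\sqrt\omega}{1-p}\\
&\qquad+\frac p2\log\frac{c_1\kappa^2}{p^2}+\E\big[1_{F_1^c}\,\big|\log|g_n(X(1))|\big|\big].
\end{align*}
This expression does not depend on the code or on $D$. It tends to zero as $m\to\infty$, by the integrability in A2. This proves~\eqref{eq:cell1}.

\section{Rigid Computations}
\label{app:rigid}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}(a)]
Suppose $g+q$ is preserved by $\psi$ on a set $E$ of positive measure where $\psi(x)\ne x$. After shrinking $E$, there is an $n$ for which $x_n$ and $\psi_n(x_n)$ lie in two fixed disjoint intervals. By the Lebesgue density theorem, $E$ contains a product grid with five points on each axis. Its $5^N$ points $x^j$ are distinct and differ from all the images $y^i=\psi(x^i)$. They satisfy
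\begin{equation}
\label{eq:grid}
(g+q)(x^j)=(g+q)(y^j)\quad\text{for all }j.
\end{equation}

The two grids are described by $10N$ real parameters, and the distinctness conditions define an open set of parameters. Polynomials of degree at most 9 in each variable interpolate arbitrary values on a grid with at most ten points per axis. So the $5^N$ equations~\eqref{eq:grid} are linearly independent as conditions on $q$. The triples of two grids and a polynomial that solve them thus form a $C^1$ manifold of dimension $10N+10^N-5^N$. This is less than $10^N$ for $N\ge2$. The projection of the manifold to the $10^N$-dimensional space of polynomials therefore has measure zero.
\end{IEEEproof}

\begin{lemma}
\label{lem:box}
If $g$ is analytic and not rigid, there are intervals $I_n,I_n'\subset(0,1)$ and analytic diffeomorphisms $\psi_n:I_n\to I_n'$, not all the identity, such that $g\circ\psi=g$ on $\prod_nI_n$.
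\end{lemma}
\begin{IEEEproof}
Let $g\circ\psi=g$ and $\psi(x)\ne x$ on a set $E$ of positive measure, and fix $n$. By Fubini's theorem, there is a point $a$ such that $g(\cdot,a)$ is nonconstant and $\{x\in E:(x_n,a)\in E\}$ has positive measure. Replace $E$ by this set. On it, $g(\psi_n(x_n),a')=g(x_n,a)$ with $a'=\psi_{-n}(a)$.

The right side is finite-to-one in $x_n$, so $g(\cdot,a')$ is also nonconstant. Discard the finitely many $x_n$ at which the common value is a critical or endpoint value of either function. On a part of $E$ of positive measure, $\psi_n$ then agrees with one analytic branch of the solution, and this branch is a diffeomorphism between intervals.

Do this for each $n$ in turn, and replace each $\psi_n$ by its branch. The analytic function $g\circ\psi-g$ vanishes on a set of positive measure in a box, and hence on the whole box.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}(b)]
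If $g$ is rigid, apply Theorem~\ref{thm:main}. Otherwise take $\psi$ from Lemma~\ref{lem:box}, and let $\cS$ be the set of $n$ for which $\psi_n$ is not the identity. Shrink the intervals to closed ones so that $I_n\cap I_n'=\emptyset$ for $n\in\cS$. We can also arrange that, on $I=\prod_nI_n$, each $|g_n|$ lies between $2^{-\delta}a_n$ and $a_n$, for constants $a_n>0$ and a small $\delta$. By analyticity, $g\circ\psi=g$ remains true when the coordinates outside $\cS$ range over all of $[0,1]$.

Let $f_0$ be a continuous density supported in the interior of $I$, and let $f_1$ be its image under $\psi$. For small $\eta>0$, the density
\[
f=(1-\eta)(f_0+f_1)/2+\eta
\]
satisfies A1. The identity $g_n(\psi(x))\psi_n'(x_n)=g_n(x)$ shows that $h(X)+\sum_n\E[\log|g_n(X)|]$ has the same value under $f_0$ and $f_1$. Their supports are disjoint. By concavity of entropy and $L_n\ge\E[\log|g_n(X)|]$, under $f$ we have
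\begin{equation}
\label{eq:bench}
h(X)+\sum_nL_n\ge1+h(f_0)+\sum_n\log a_n-N\delta-O(\eta).
\end{equation}

We construct a code that saves the leading bit. For $n\in\cS$, define a label $\theta_n\in\mathbb F_3$ equal to $0$ if $X_n\in I_n$, to $1$ if $X_n\in I_n'$, and to $2$ otherwise. Put $Y_n=\psi_n^{-1}(X_n)$ if $n\in\cS$ and $\theta_n=1$, and $Y_n=X_n$ in all other cases. Then $h(Y)\le h(f_0)+O(\eta\log(1/\eta))$.

The labels are all equal with probability at least $1-\eta$. Following K\"orner and Marton~\cite{KM}, the sensors in $\cS$ send syndromes of their label sequences under a common linear code over $\mathbb F_3$. At rate $O(\eta\log(1/\eta))$, this conveys all the differences $\theta_n-\theta_j$ with vanishing error probability.

Each sensor also quantizes $Y_n$ as in Lemma~\ref{lem:design}, with the constant weight $\lambda_n=a_n$, and reports whether $Y_n\in I_n$. The report is a function of $Y_n$, so it adds nothing asymptotically in~\eqref{eq:renyi}. It reveals which labels equal $2$. If some label equals $2$, or some difference is nonzero, the decoder learns every label. Otherwise the labels are all $0$ or all $1$, and $g(X)=g(Y)$.

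In every case the decoder knows a smooth function $\tilde g$, from a fixed finite list, with $\tilde g(Y)=g(X)$. It evaluates $\tilde g$ at the quantized value of $Y$. With probability at least $1-\eta$ we have $\tilde g=g$ and $Y\in I$, so $\E[\tilde g_n^2(Y)]\le(1+O(\eta))a_n^2$. The calculation in Lemma~\ref{lem:design} now gives
\[
R(D,0)\le h(f_0)+\sum_n\log a_n+\frac N2\log\frac N{2\pi eD}+O(\eta\log(1/\eta))+o(1).
\]
Compare this with~\eqref{eq:bench}, choosing first $\delta$ and then $\eta$ small.
\end{IEEEproof}

\end{document}
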